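# A SHORT PROOF OF ASYMPTOTIC NORMALITY FOR DENSITY ESTIMATES UNDER ADMIXTURE

Claude

*Autonomous unpublished manuscript*

A sample is drawn from a mixture of a known density and an unknown symmetric one, with unknown mixing probability and center. We give a short proof of Sugakova's theorems on the pointwise asymptotic normality of the plug-in kernel estimate and its symmetrization. The hypotheses are the original ones: smooth components, a smooth compactly supported kernel, a consistent root of a regular estimating equation, and a bandwidth $CN^{-1/5}$. A variance computation and the Cauchy–Schwarz inequality replace the Vapnik–Chervonenkis argument. Two slips in the published limit formulas are corrected.

*Mathematics Subject Classification.* Primary 62G07; Secondary 62G20.

*Key words and phrases.* Admixture, kernel estimate, estimated center, Cauchy–Schwarz inequality.

## 1. Introduction

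Let $\xi_1,\dots,\xi_N$ be independent observations with the common density

$$\psi(x)=pf(x-a)+(1-p)f_0(x). \tag{1}$$

Only the admixture density $f_0$ is given. The even density $f$, the center $a\in\mathbb R$ and the probability $p\in(0,1)$ have to be estimated.

The model is due to Bordes, Delmas and Vandekerkhove [1], who proved $L_1$-consistency of a plug-in kernel estimate of $f$. Sugakova estimated $a$ by generalized estimating equations (GEE) in [2], and proved asymptotic normality of the resulting density estimates in [3]. Related models are surveyed in [4]. Maiboroda and Sugakova returned to the density problem in [5]. We have not had access to that text, so our comparisons refer to [3].

The difficulty is that a kernel estimate $\hat\psi_N$ of $\psi$ is evaluated at a point that depends on the same sample. In [3], this is handled by a uniform bound on $\hat\psi_N'$. That bound is obtained by Stieltjes integration by parts against the empirical distribution function, a classical device (see [6]), followed by the Vapnik–Chervonenkis inequality.

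We show that no uniform bound on the derivative is needed. The $L_2$-norm of the centered derivative already controls all increments, and its mean square is just an integrated variance. This gives a remainder $O_p(N^{-9/20})$. It is cruder than the $O_p(N^{-1/2})$ of [3], but negligible at the scale $N^{-2/5}$ of the theorems. In addition, one identity replaces the two nested decompositions of [3], and one scalar limit theorem serves for both estimates. We also prove the two facts that [3] takes from elsewhere, namely the rate of the GEE estimate and the normality of $\hat\psi_N$ at a fixed point. The deepest result used is Lindeberg's central limit theorem on the line.

The ingredients are classical. The increment bound is the one-dimensional Sobolev–Morrey inequality, and the integrated variance is computed as in the usual analysis of mean integrated squared error [7, Ch. 1]. The fixed-point limit argument goes back to Parzen [8], and the linearization of an estimating equation is standard [9, Ch. 5]. Our contribution is the observation that the first two dispose of the estimated center.

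## 2. Statement of the Problem

We recall the estimates of [3]. For a probability density $K$ and a bandwidth $h=h_N$, put

$$K_h(y)=\frac1hK\Big(\frac yh\Big),\qquad \hat\psi_N(y)=\frac1N\sum_{j=1}^N K_h(y-\xi_j).$$

Fix odd functions $g_1,g_2$, and write $G_i(\alpha)=\int g_i(y-\alpha)f_0(y)\,dy$ and

$$H(y,\alpha)=g_1(y-\alpha)G_2(\alpha)-g_2(y-\alpha)G_1(\alpha),\qquad \hat H_N(\alpha)=\frac1N\sum_{j=1}^N H(\xi_j,\alpha).$$

A GEE estimate of $a$ is a statistic $\hat a_N$ satisfying $\hat H_N(\hat a_N)=0$ a.s. With $m_0=\int yf_0(y)\,dy$ and the sample mean $\bar\xi_N$, the estimate of $p$ is

$$\hat p_N=\frac{\bar\xi_N-m_0}{\hat a_N-m_0}. \tag{2}$$

The two estimates of $f$ are

$$\hat f_N(x)=\frac{\hat\psi_N(x+\hat a_N)-(1-\hat p_N)f_0(x+\hat a_N)}{\hat p_N},\qquad \tilde f_N(x)=\frac{\hat f_N(x)+\hat f_N(-x)}2. \tag{3}$$

They may be defined arbitrarily when a denominator vanishes. Under the assumptions below, the probability of that event tends to zero.

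## 3. Main results

Convergence in distribution is denoted by $\Rightarrow$, and $\mathcal N(\mu,\sigma^2)$ is the normal law, possibly degenerate. The assumptions are those of [3].

(i) The density $K$ vanishes outside a bounded interval $[b_1,b_2]$. Inside this interval, it is a primitive of a function $K'$ of bounded variation. Also, $\int zK(z)\,dz=0$.

(ii) The densities $f$ and $f_0$ belong to $C^2(\mathbb R)$ and have bounded first derivatives and finite second moments. Also, $m_0\ne a$.

(iii) For $i=1,2$, the functions $g_i,G_i$ belong to $C^1(\mathbb R)$, and there are $\varepsilon,\delta>0$ such that

$$Eg_i(\xi_1-a)^2<\infty,\qquad E\sup_{|\alpha-a|<\varepsilon}|g_i'(\xi_1-\alpha)|^{1+\delta}<\infty.$$

Moreover, $J=E\dot H(\xi_1,a)\ne0$, where $\dot H=\partial H/\partial\alpha$.

(iv) $\hat a_N\to a$ in probability.

(v) $h=CN^{-1/5}$ for a constant $C>0$.

Put $D=\int z^2K(z)\,dz$ and $d^2=\int K(z)^2\,dz$.

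**Theorem 3.1.** *Under (i)–(v), for every $x\in\mathbb R$,*

$$N^{2/5}\big(\hat f_N(x)-f(x)\big)\Rightarrow\mathcal N\Big(\frac{DC^2}{2p}\psi''(a+x),\ \frac{d^2}{Cp^2}\psi(a+x)\Big).$$

Symmetrization changes the limit as follows.

**Theorem 3.2.** *Under (i)–(v), for every $x\ne0$,*

$$N^{2/5}\big(\tilde f_N(x)-f(x)\big)\Rightarrow\mathcal N\Big(\frac{DC^2}{4p}\big(\psi''(a+x)+\psi''(a-x)\big),\ \frac{d^2}{4Cp^2}\big(\psi(a+x)+\psi(a-x)\big)\Big).$$

*For $x=0$, the limit is the one in Theorem 3.1.*

*Remark* 3.1. These are Theorems 3.1 and 3.2 of [3] with two necessary corrections. First, the means are printed there with $D^2$, whereas Taylor's formula gives $D$; see (11) below. Second, the point $x=0$ is not singled out there. Since $\tilde f_N(0)=\hat f_N(0)$, the variance at that point is twice the value given by the general formula.

## 4. Proofs of results

By (ii), $\psi$ and $f_0$ are Lipschitz with some constant $L$. By (i), $K$ and $K'$ are bounded, where we set $K'=0$ outside $(b_1,b_2)$. The norm in $L_2(\mathbb R)$ is denoted by $\|\cdot\|$. Write

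$$\psi_N(y)=E\hat\psi_N(y)=\int K(z)\psi(y-hz)\,dz,\qquad W_N=\hat\psi_N-\psi_N.$$

As an average of shifts of $\psi$, the function $\psi_N$ is also $L$-Lipschitz.

*Proof of Theorem 3.1.* Formulas (1) and (3) give the identity

$$\begin{aligned}\hat p_N\big(\hat f_N(x)-f(x)\big)={}&\hat\psi_N(x+\hat a_N)-\psi(x+a)\\&+(1-p)\big(f_0(x+a)-f_0(x+\hat a_N)\big)+(\hat p_N-p)\big(f_0(x+\hat a_N)-f(x)\big).\end{aligned} \tag{4}$$

The main step is to remove $\hat a_N$ from the first line.

**Lemma 4.1.** *Assume (i), (ii), (v). Let $T_N=O_p(N^{-1/2})$ be random variables, which may depend on the sample in any way. Then, for every fixed $y$,*

$$\hat\psi_N(y+T_N)-\hat\psi_N(y)=O_p(N^{-9/20}).$$

*Proof.* Suppose that $K$ is continuous at $b_1$ and $b_2$, as the proof in [3] tacitly does. (Jumps at these points are covered in Remark 4.1.) By Fubini's theorem, $W_N$ is then a primitive of

$$W_N'(y)=\frac1N\sum_{j=1}^N\big(K_h'(y-\xi_j)-EK_h'(y-\xi_j)\big),\qquad K_h'(y)=h^{-2}K'(y/h).$$

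The summands are independent and centered, so

$$E\|W_N'\|^2\le\frac1N\,E\int K_h'(y-\xi_1)^2\,dy=\frac{\|K'\|^2}{Nh^3}=O(N^{-2/5}). \tag{5}$$

By the Cauchy–Schwarz inequality, for every sample and all $y,t$,

$$|\hat\psi_N(y+t)-\hat\psi_N(y)|\le L|t|+\Big|\int_y^{y+t}W_N'(s)\,ds\Big|\le L|t|+|t|^{1/2}\|W_N'\|. \tag{6}$$

For $t=T_N$, the right-hand side is $O_p(N^{-1/2})+O_p(N^{-1/4})\,O_p(N^{-1/5})=O_p(N^{-9/20})$. □

To apply the lemma, we check that

$$\hat a_N-a=O_p(N^{-1/2}),\qquad \hat p_N-p=O_p(N^{-1/2}). \tag{7}$$

Since $g_if$ is odd, $Eg_i(\xi_1-a)=(1-p)G_i(a)$. Thus $H(\xi_1,a)$ has mean zero. Its variance is finite by (iii), so $\hat H_N(a)=O_p(N^{-1/2})$. The estimating equation reads

$$J_N(\hat a_N-a)=-\hat H_N(a),\qquad J_N=\int_0^1\hat H_N'\big(a+s(\hat a_N-a)\big)\,ds. \tag{8}$$

Let $w_r=\sup_{|\alpha-a|\le r}|\dot H(\xi_1,\alpha)-\dot H(\xi_1,a)|$ for $0<r<\varepsilon$. This variable is integrable by (iii), because $G_i,G_i'$ are locally bounded and, for $|\alpha-a|\le r$,

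$$|g_i(\xi_1-\alpha)|\le|g_i(\xi_1-a)|+\varepsilon\sup_{|\beta-a|<\varepsilon}|g_i'(\xi_1-\beta)|.$$

Hence $Ew_r\to0$ as $r\to0$, by continuity of $\dot H$ and dominated convergence. For $\tau>0$, Markov's inequality gives

$$\mathbf P\{|J_N-\hat H_N'(a)|>\tau\}\le\mathbf P\{|\hat a_N-a|>r\}+Ew_r/\tau.$$

Let $N\to\infty$ and then $r\to0$. Since $\hat H_N'(a)\to J$ by the law of large numbers, we get $J_N\to J\neq0$ in probability. Now (8) yields the first part of (7). The second part follows because $a\ne m_0$ and, by (2) and $E\xi_1=m_0+p(a-m_0)$,

$$(\hat a_N-m_0)(\hat p_N-p)=(\bar\xi_N-E\xi_1)-p(\hat a_N-a)=O_p(N^{-1/2}).$$

By (7), the second line of (4) is $O_p(N^{-1/2})$. Lemma 4.1 with $T_N=\hat a_N-a$ therefore turns (4) into

$$\hat p_N\big(\hat f_N(x)-f(x)\big)=\hat\psi_N(a+x)-\psi(a+x)+o_p(N^{-2/5}). \tag{9}$$

What is left is a kernel estimate at a nonrandom point. We treat two points at once, so as to cover both theorems.

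**Lemma 4.2.** *Assume (i), (ii), (v). For fixed $u,v\in\mathbb R$,*

$$\frac{N^{2/5}}2\big(\hat\psi_N(u)-\psi(u)+\hat\psi_N(v)-\psi(v)\big)\Rightarrow\mathcal N(\mu,\sigma^2), \tag{10}$$

*where*

$$\mu=\frac{DC^2}4\big(\psi''(u)+\psi''(v)\big),\qquad \sigma^2=\frac{d^2}{4C}\big(1+I\{u=v\}\big)\big(\psi(u)+\psi(v)\big).$$

*Proof.* The kernel has compact support and mean zero, so Taylor's formula gives

$$\psi_N(y)-\psi(y)=\tfrac12Dh^2\psi''(y)+o(h^2). \tag{11}$$

Hence the mean of the left-hand side of (10) tends to $\mu$. Its centered part is

$$\sum_{j=1}^NN^{-3/5}(Y_j-EY_j),\qquad Y_j=\tfrac12\big(K_h(u-\xi_j)+K_h(v-\xi_j)\big).$$

We have $EY_1=O(1)$ and

$$hEK_h(y-\xi_1)^2=\int K(z)^2\psi(y-hz)\,dz\to d^2\psi(y).$$

The two terms of $Y_1$ coincide if $u=v$. Otherwise their product is zero for all small $h$. In both cases, the variance $(h/C)\operatorname{Var}Y_1$ of the sum tends to $\sigma^2$.

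The summands are independent and bounded by a constant times $N^{-3/5}h^{-1}\to0$, so Lindeberg's condition holds trivially. This proves (10) if $\sigma^2>0$. If $\sigma^2=0$, Chebyshev's inequality suffices. □

Take $u=v=a+x$. Since $\hat p_N\to p$ in probability, Theorem 3.1 follows from (9), (10) and Slutsky's lemma. □

*Proof of Theorem 3.2.* Average (9) over $x$ and $-x$, using $f(-x)=f(x)$. Then apply Lemma 4.2 with $u=a+x$, $v=a-x$, and divide by $\hat p_N$. The case $u=v$ occurs exactly when $x=0$. □

*Remark* 4.1. Read literally, (i) allows $K$ to jump at $b_1$ and $b_2$, as the uniform kernel does. The argument of [3] applies the mean value theorem to $\hat\psi_N$ and does not cover this case. We used continuity of $K$ only in Lemma 4.1, and the grid device from the proof of the Glivenko–Cantelli theorem removes that use.

In general, $K(z)$ equals $\int_{-\infty}^zK'$ plus a linear combination of the indicators $I\{z\ge b_i\}$ and $I\{z>b_i\}$. The function $\psi_N$ is still $L$-Lipschitz, and $W_N$ is linear in the kernel. The part of $W_N$ coming from $\int_{-\infty}^zK'$ is handled by (5) and (6). Each indicator contributes to $W_N(y+t)-W_N(y)$ a fixed multiple of $\Delta(t)/h$, where

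$$\Delta(t)=(F_N-F)(y-hb_i+t)-(F_N-F)(y-hb_i).$$

Here $F$ is the distribution function of $\xi_1$, and $F_N$ is the right- or left-continuous empirical one. A Lipschitz density is bounded, so $B=\sup\psi<\infty$, and the binomial variance formula gives $E\Delta(t)^2\le B|t|/N$.

Fix $M>0$, and divide $[-MN^{-1/2},MN^{-1/2}]$ into $m=\lceil N^{1/6}\rceil$ equal parts by points $t_0,\dots,t_m$. Monotonicity of $F_N$ and $F$ gives

$$\sup_{|t|\le MN^{-1/2}}|\Delta(t)|\le\max_k|\Delta(t_k)|+2BMN^{-2/3},$$

while

$$E\max_k\Delta(t_k)^2\le\sum_kE\Delta(t_k)^2\le(m+1)BMN^{-3/2}=O(N^{-4/3}).$$

Since $M$ is arbitrary, $\Delta(T_N)=O_p(N^{-2/3})$. Thus $\Delta(T_N)/h=O_p(N^{-7/15})=o_p(N^{-9/20})$. Lemma 4.1 and both theorems therefore hold for every kernel satisfying (i).
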